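\documentclass[10pt,conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Ensemble Active Learning Without a Reward Oracle:\\ The Minimax Dynamic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit ensembles for active learning choose among query criteria by rewarding each query with the accuracy of the retrained classifier. For $N$ criteria, $T$ queries and variation budget $V$, Pang et al.\ bound the dynamic regret by $O((NV\ln N)^{1/3}T^{2/3})$. However, an active learner never observes accuracy. It observes only labels, and the classifier is then trained on those labels. We show that under this feedback, for a known budget $1\le V\le T/N$, the minimax dynamic regret in accuracy on the pool is
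\[
\Theta\Big((NV)^{1/3}T^{2/3}+\min\big\{(V\ln N)^{1/4}T^{3/4},\ (\ln N)^{1/5}T^{4/5}\big\}\Big).
\]
The worst case is over binary-labelled pools of any size, and over base learners and criteria that may depend arbitrarily on the ordered history of queried labels. For fixed $N$, the bandit rate is therefore attainable exactly when $V=\Omega(T^{2/5})$, and the regret has order $T^{4/5}$ for every budget between $T^{1/5}$ and $T^{2/5}$. The lower bound holds even if the ensemble knows the base learner and the criteria completely and may query any point.
\end{abstract}

\section{Introduction}

Active learning (AL) is used when labels are expensive, and its success depends on the criterion that decides which label to buy. Since the best criterion is not known in advance, several methods treat the choice of criterion as a multi-armed bandit problem \cite{baram,hsu,chu}. Pang, Dong, Wu and Hospedales \cite{pang} observed that the best criterion also changes during a session. Their ensemble DEAL uses a restarted bandit algorithm, REXP4, whose regret against the best criterion at each step is of order $V^{1/3}T^{2/3}$ for a fixed number of criteria. With accuracy as the reward, this becomes a guarantee on the area under the learning curve.

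A bandit algorithm is told its reward, but an active learner has to estimate it. DEAL uses an importance-weighted accuracy computed from the labels already bought. Those labels have also shaped the classifier being scored, so they need not be a fair test of it. Fresh random labels would be fair, but each one uses up a query. The central question is thus how often an ensemble must pay again to find out how well it is doing.

Two effects compete. A classifier that depends on past labels can differ from its rivals in exactly the ways that those labels leave undecided. This forces repeated payment. On the other hand, every accuracy is a linear function of one fixed vector, namely the labels of the pool. However the rewards move, this vector does not, and there is a limit to how often it can surprise us.

Here we quantify both effects and obtain the minimax regret up to a universal constant, for arbitrary history-dependent base learners and criteria on pools of unrestricted size. Table~\ref{tab} shows the result for fixed $N$. Our main contribution is the lower bound. It shows that when $V=o(T^{2/5})$, no reward computed from the labels can deliver the REXP4 rate for true accuracy in this generality. This covers importance weighting, entropy scores and cross-validation alike. We also give two policies that together match the lower bound.

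\begin{table}[h]
\centering
\caption{Order of the minimax dynamic regret for a fixed number $N\ge2$ of criteria.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
Feedback & $1\le V\le T^{1/5}$ & $T^{1/5}\le V\le T^{2/5}$ & $T^{2/5}\le V\le T/N$\\
\hline
Labels and true accuracy & $V^{1/3}T^{2/3}$ & $V^{1/3}T^{2/3}$ & $V^{1/3}T^{2/3}$\\
Labels only (Theorem~\ref{main}) & $V^{1/4}T^{3/4}$ & $T^{4/5}$ & $V^{1/3}T^{2/3}$\\
\hline
\end{tabular}
\end{table}

\section{Background and Related Work}

\subsection{Active Learning}
The pool $\mathcal X$ has $K>T$ points, with fixed unknown labels $l\in\{\pm1\}^{\mathcal X}$. In round $t=1,\dots,T$ a policy queries an unlabelled point $k_t$ and observes $l(k_t)$. The history $h_t$ is the ordered list of points and labels obtained before round $t$. A \emph{base learner} $F$ maps histories to classifiers in $\{\pm1\}^{\mathcal X}$. A \emph{criterion} $\xi^n$ maps histories to distributions on the unlabelled points. We call $(\mathcal X,F,\xi^1,\dots,\xi^N)$ a \emph{system}.

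Throughout, $\ip{f,g}$ is the \emph{average} of the coordinatewise products, $\|f\|^2=\ip{f,f}$, and $p\cdot c$ is the ordinary dot product. The accuracy of $f$ is $\mathrm{acc}(f)=(1+\ip{f,l})/2$, the probability that $f$ is correct on a uniformly random pool point. We write $[N]=\{1,\dots,N\}$ and $\lambda=\ln N$.

\subsection{Bandit Algorithms}
\noindent\textbf{Observed rewards}\quad
Bandits with expert advice were introduced in \cite{auer}, and their static minimax regret was settled in \cite{chase}. Besbes et al.\ \cite{besbes} proved upper and lower bounds of order $V^{1/3}T^{2/3}$ under a variation budget. We use their restart argument and adapt their lower bound for the first term of our rate. Our bandit subroutine uses the hybrid regulariser of Zimmert and Seldin \cite{zimmert}.

\smallskip\noindent\textbf{Costly rewards}\quad
Label-efficient prediction limits how many rewards may be observed \cite{cls}. The non-stationary bandit version is studied in \cite{li}, and the exponent $3/4$ is what one expects from that setting when every observation has unit cost. There, however, an observation concerns one round. A label can be reused to score every past and future classifier, so those lower bounds do not apply here. The $T^{4/5}$ plateau shows that such reuse changes the rate.

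\subsection{Bandits for Active Learning}
COMB \cite{baram} rewards a query by an entropy score. ALBL \cite{hsu}, LSA \cite{chu} and DEAL \cite{pang} use importance-weighted accuracy. Dynamic regret bounds for observed informativeness scores appear in \cite{baykal}. The bandit guarantees behind these methods concern the reward supplied to the bandit, and our results do not contradict them as such. We study regret in the true accuracy.

\subsection{The Self-Evaluation Problem in Active Learning}
\noindent\textbf{Prior work on evaluating active learners}\quad
Certifying a classifier can take far more labels than finding it \cite{balcan}, and correcting the sampling bias of AL does not correct overfitting \cite{farquhar}. Progressive validation \cite{blum} avoids overfitting by testing on each point before training on it. Our first policy uses this idea.

\smallskip\noindent\textbf{Prior work on reusing data}\quad
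The general lower bounds of adaptive data analysis use an analyst who knows more than the mechanism \cite{hu,su}, or a computationally bounded mechanism \cite{nst}. Neither is available here, since our policy knows everything that the base learner knows and has unlimited computation. The closest precursor of our construction is due to Elder \cite{elder}. With a public prior, he uses posteriors that remain uncertain in a single direction to defeat mechanisms based on the posterior mean. We must create such uncertainty many times over, against every policy, while the policy chooses its own queries. Our second policy uses a correction argument of the kind found in private multiplicative weights \cite{hr} and in dimension-free linear bandits \cite{abe}.

\section{Dynamic Ensemble Active Learning from Labels Alone}

\subsection{Dynamic Regret with Unobserved Accuracy}
As in \cite{pang}, the reward of a query is the accuracy after retraining, and the value of a criterion is its expected reward:
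\[
r_t(k)=\mathrm{acc}\big(F(h_t,(k,l(k)))\big),\qquad y_t^n=\sum_k\xi^n_k(h_t)\,r_t(k).
\]
We abbreviate $r_t=r_t(k_t)$ and $f_t=F(h_{t+1})$. A labelling $l$ is \emph{admissible} if every sequence of queries satisfies
\[
\sum_{t=1}^{T-1}\max_n|y^n_{t+1}-y^n_t|\le V .
\]
The policy may be randomised. It knows the system, $T$ and $V$, and its only feedback is the queried labels.

\begin{defn}
The minimax dynamic regret is
\[
R^*(T,N,V)=\sup_{\text{systems}}\ \inf_{\pi}\ \sup_{l\text{ admissible}}\ \E^\pi\sum_{t=1}^T\Big(\max_n y_t^n-r_t\Big).
\]
\end{defn}
The oracle is that of \cite{pang}: it picks the best criterion at each state that the policy visits.

\subsection{Regret Bounds}
Define three per-round rates,
\[
\eps_3=(NV/T)^{1/3},\qquad \eps_4=(V\lambda/T)^{1/4},\qquad \eps_5=(\lambda/T)^{1/5}.
\]
We assume throughout that $N\ge2$ and $1\le V\le T/N$, so all three are at most $1$.

\begin{thm}\label{main}
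There are universal constants $c,C>0$ such that, for all $N\ge2$ and $1\le V\le T/N$,
\[
c\,T\big(\eps_3+\min\{\eps_4,\eps_5\}\big)\le R^*(T,N,V)\le C\,T\big(\eps_3+\min\{\eps_4,\eps_5\}\big).
\]
\end{thm}

We prove the upper bound in this section and the lower bound in Section~\ref{sec:lower}. The policies below use the system only by sampling from the criteria and evaluating the classifiers $f_t$.

\subsection{A Restarted Bandit with Surrogate Rewards}
A \emph{batch} consists of $\Delta\ge2N$ \emph{playing rounds}, divided into groups of $B$. Other rounds may be inserted between groups. Put $\eta=\Delta^{-1/2}$, $\eta'=\sqrt{\lambda/(B\Delta)}$ and
\[
\Psi(p)=\sum_n\psi(p(n)),\qquad \psi(x)=-2\sqrt x/\eta+(x\ln x)/\eta'.
\]
Each batch starts afresh, and its group $s=1,\dots,\Delta/B$ runs as follows.
\begin{enumerate}
\item Let $p_s$ minimise $\Psi(p)+p\cdot\sum_{s'<s}\hat c_{s'}$ over distributions on $[N]$. Set $q_s(n)=(1-N/\Delta)p_s(n)+1/\Delta$.
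\item In each round $t$ of the group, draw $n_t\sim q_s$ independently and query $k_t\sim\xi^{n_t}(h_t)$.
\item Obtain surrogate rewards $\tilde r_t\in[0,1]$ for these rounds. Set $\hat c_s(n)=\sum_t\one[n_t=n](1-\tilde r_t)/q_s(n)$.
\end{enumerate}
Write $\omega_t^n=\one[n_t=n]/q_s(n)-1$. Conditionally on the past,
\begin{equation}\label{omega}
\E\,\omega_t^n=0,\qquad \E(\omega_t^n)^2\le\Delta,\qquad \E\,\omega_t^nr_t=y_t^n-\E\,r_t .
\end{equation}

\begin{lem}\label{master}
Suppose that complete batches are run on a fixed timetable, leaving $T_0$ rounds that are not playing rounds. Let $n(j)$ be a best criterion at the first round of batch $j$, and let $e_j=\sum_t\omega_t^{n(j)}(r_t-\tilde r_t)$, summed over the playing rounds of that batch. For admissible $l$, the expected regret is at most
\[
2V\Delta+5T\sqrt{N/\Delta}+2T\sqrt{\lambda B/\Delta}+T_0+\sum_j\E\,e_j .
\]
\end{lem}
\begin{proof}
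Condition on the past at the start of batch $j$, which fixes $n=n(j)$. The standard bound for follow-the-regularised-leader \cite[Ch.~28]{ls} gives
\[
\sum_s\big(p_s\cdot\hat c_s-\hat c_s(n)\big)\le\max\Psi-\min\Psi+\sum_s\big[(p_s-p_{s+1})\cdot\hat c_s-D_\Psi(p_{s+1},p_s)\big],
\]
where $D_\Psi$ is the Bregman divergence. The range of $\Psi$ is at most $2\sqrt N/\eta+\lambda/\eta'$. A coordinate $i$ contributes positively to the bracket only if $p_{s+1}(i)<p_s(i)$. Since $\psi''$ is decreasing, it then contributes at most
\[
\frac{\hat c_s(i)^2}{2\psi''(p_s(i))}\le\min\{\eta\,p_s(i)^{3/2},\ \eta'p_s(i)\}\,\hat c_s(i)^2 .
\]
The number of draws of $i$ in a group is binomial and $q_s\ge p_s/2$. Hence the conditional mean of $\hat c_s(i)^2$ is at most $B^2+2B/p_s(i)$, and each bracket has mean at most $\eta'B^2+2\eta B\sqrt N$. Replacing $p_s$ by $q_s$ on the left adds at most $N\le\sqrt{N\Delta}$ in expectation, and turns the left side into $-\sum_t\omega_t^n(1-\tilde r_t)$. Thus
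\[
\E\sum_t\omega^n_t\tilde r_t\le5\sqrt{N\Delta}+2\sqrt{\lambda B\Delta}.
\]
By \eqref{omega}, $\E\sum_t(y_t^n-r_t)$ is at most this quantity plus $\E e_j$. Finally, $\max_iy_t^i-y_t^n$ is at most twice the variation within the batch. Sum over the at most $T/\Delta$ batches, and charge $1$ for every other round.
\end{proof}

If accuracy is observed, we may take $\tilde r_t=r_t$, $B=1$ and $\Delta=\lceil2\eps_3T/V\rceil$, and recover the bandit rate $O(\eps_3T)$. Otherwise we must buy random labels. A \emph{probe} draws a uniform point from the whole pool and spends one round to learn its label. If that label is already known, the round is spent on an arbitrary query.

\subsection{Small Budgets: One Probe per Group}
Suppose $\eps_4\le\eps_5$, and put $\eps=\max\{\eps_3,\eps_4\}$ and $B=\lceil1/\eps\rceil$. Then
\[
\eps T/V\ge\max\{N/\eps^2,\ \lambda/\eps^3\}\ge B .
\]
Let $\Delta$ be a multiple of $B$ in $[2\eps T/V,3\eps T/V]$, and run as many complete batches as fit. After each group, probe a point $k$ and set $\tilde r_t=\one[f_t(k)=l(k)]$ for every round $t$ of the group.

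The probe is independent of the classifiers and weights of that group, so $\E e_j=0$. Also $T_0\le T/B+2\Delta$. Every term in Lemma~\ref{master} is therefore $O(\eps T)$.

\subsection{Large Budgets: Auditing an Imputed Labelling}
Suppose $\eps_5<\eps_4$, which is equivalent to $V\eps_5>1$. Put $\eps=\max\{\eps_3,\eps_5\}$ and
\[
B=1,\qquad \Delta=\lceil2\eps T/V\rceil,\qquad G=\lceil\eps V\rceil,\qquad L=\lceil\lambda/\eps^2\rceil .
\]
The policy keeps an imputed labelling $w\in[-1,1]^{\mathcal X}$, initially $0$, and uses $\tilde r_t=(1+\ip{f_t,w})/2$. The bandit restarts in every batch, but $w$ is never reset. For each batch $j$ define
\[
Z_j^n=\sum_t|\omega_t^n|,\qquad g_j^n=\frac1{Z_j^n}\sum_t\omega_t^nf_t\in[-1,1]^{\mathcal X}.
\]
An \emph{epoch} consists of $G$ batches followed by this audit.
\begin{enumerate}
\item Choose one batch $j$ of the epoch uniformly at random, and make $L$ probes.
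\item For each $n$, let $\hat\sigma_n$ be the average of $g_j^n(k)(l(k)-w(k))$ over the probed points $k$.
\item For an $n$ maximising $|\hat\sigma_n|$, replace $w$ by $w+\hat\sigma_ng_j^n$ and clip each coordinate to $[-1,1]$.
\end{enumerate}
Run as many complete epochs as fit, say $H$. We have $2\eps^2T\le G\Delta\le6\eps^2T$ and $L\le3\eps^3T$. Hence $H\le1/(2\eps^2)$ and $T_0\le HL+G\Delta+L=O(\eps T)$. Since $\Delta\ge2N/\eps^2$, the first three terms of Lemma~\ref{master} are also $O(\eps T)$. The next lemma completes the upper bound.

\begin{lem}
This policy satisfies $\sum_j\E e_j=O(\eps T)$.
\end{lem}
\begin{proof}
Let $\rho_j=\max_n|\ip{g_j^n,l-w}|$, with $w$ as used in batch $j$. Then $e_j\le Z_j^{n(j)}\rho_j/2$. We have $|\omega_t^n|\le2+\omega_t^n$, so \eqref{omega} gives $\E(Z_j^{n(j)})^2\le5\Delta^2$. Therefore $\E e_j\le2\Delta(\E\rho_j^2)^{1/2}$.

Consider an audit of batch $j$. Put $\sigma=\max_n|\hat\sigma_n|$ and $\zeta=\max_n|\hat\sigma_n-\ip{g_j^n,l-w}|$, and let $d$ be the signed decrease in $\|l-w\|^2$. Clipping cannot increase the distance to $l$, so
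\[
d\ge\sigma^2-2\sigma\zeta\ge\sigma^2/2-2\zeta^2,\qquad\text{and hence}\qquad \rho_j^2\le(\sigma+\zeta)^2\le4d+10\zeta^2 .
\]
Hoeffding's inequality gives $\P(\zeta^2>x)\le2Ne^{-Lx/8}$. Integrating, $\E\zeta^2\le8(1+\ln2N)/L\le28\eps^2$. The decreases $d$ telescope to at most $1$. Since the audited batch is uniform within its epoch,
\[
\frac1G\sum_j\E\rho_j^2\le4+280H\eps^2\le144 .
\]
Cauchy--Schwarz over the $HG$ batches gives $\sum_j\E e_j\le24\,G\Delta\sqrt H=O(\eps T)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{thm}\label{lower}
There are universal constants $c,\eps_0>0$ with the following property. If $\eps=\min\{\eps_4,\eps_5\}\le\eps_0$, there is a system with $N$ deterministic criteria on which every policy has expected regret at least $c\,\eps T$ for some admissible labelling.
\end{thm}

The system runs in stages. In each stage the criteria lead to $N$ different classifiers. One is a noisy copy of the true labels. The others are noisy copies of samples from the current posterior, so the labels seen so far cannot identify the best. The policy must either buy about $\lambda/\eps^2$ new labels or lose about $\eps$ per round.

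The base learner has no private knowledge, so it must obtain these classifiers from labels that the criteria request. This raises two difficulties. A classifier has more bits than a stage may have rounds, so we compress it. The policy can also request the same labels out of turn, so we encode them in a form that reveals nothing until many have been read.

\subsection{Parameters and Coding Tools}
Put
\[
J=\Big\lfloor\frac{T\eps^3}{1000\lambda}\Big\rfloor,\quad m=\Big\lfloor\frac{\lambda}{4\eps^2}\Big\rfloor,\quad b=\Big\lceil\frac m\eps\Big\rceil,\quad M=Jm,\quad \delta=\frac1{1000J},\quad a=\operatorname{artanh}\eps .
\]
The definition of $\eps$ gives $T\eps^3/\lambda=\min\{V/\eps,\eps^{-2}\}\ge1/\eps$. By taking $\eps_0$ small we may thus assume that $J$ exceeds any given universal constant, that $a\le3\eps/2$, and that
\begin{equation}\label{par}
J\eps^2\le10^{-3},\qquad J\eps\le V,\qquad 34Jb\le T,\qquad m\ge\frac{\lambda}{5\eps^2},\qquad \max\{J,2\lambda\}\le m\le b .
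\end{equation}
Also $M=\Theta(\eps T)$. We shall show that the regret is at least $M/4000$.

There are $M$ \emph{sites} $x\in[M]$, with hidden signs $u\in\{\pm1\}^M$. Let $\mathcal Z=\{-2J,\dots,2J\}^M$. Let $\mathcal M$ be the finite set of vectors in $[-1,1]^M$ in which each coordinate is $\pm1$ or $\tanh(ai)$ for an integer $|i|\le2J$.

A \emph{slate} is a list $\Phi=(\phi_1,\dots,\phi_N)$ of vectors in $\{\pm1\}^M$. For $\mu\in\mathcal M$, let $Q_\mu$ be the law with independent entries and $\E\phi_n=\eps\mu$ for all $n$. For $\theta\in[N]$, let $P_{\mu,u,\theta}$ be the same law except that $\E\phi_\theta=\eps u$. Its density with respect to $Q_\mu$ is
\[
W_{\mu,u,\theta}(\Phi)=\prod_{x=1}^M\frac{1+\eps u(x)\phi_\theta(x)}{1+\eps\mu(x)\phi_\theta(x)}\le e^{3\eps M}.
\]
Given $(\mu,u,\theta)$, call a slate \emph{$v$-typical} if $|\ip{\phi_n-\E\phi_n,v}|\le\eps\|v\|/8$ for all $n$, with means taken under $P_{\mu,u,\theta}$. For each $v$, Hoeffding's inequality gives
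\begin{equation}\label{typ}
P_{\mu,u,\theta}(\text{not $v$-typical})\le2Ne^{-\eps^2M/128}\le2N^{1-J/640}\le\delta .
\end{equation}

Our first tool is a version of the soft covering lemma used in channel synthesis \cite{wyner,cuff}.

\begin{lem}\label{code}
Let $D=2^{b-1}$. For each $\mu\in\mathcal M$ there are slates $\Phi^1,\dots,\Phi^D$ such that, for all $u$, $\theta$ and $v\in\mathcal Z$,
\[
\Big|\frac1D\sum_iW_{\mu,u,\theta}(\Phi^i)-1\Big|\le\delta,\qquad
\frac1D\sum_iW_{\mu,u,\theta}(\Phi^i)\,\one[\Phi^i\text{ is not $v$-typical}]\le2\delta .
\]
\end{lem}
\begin{proof}
Draw the slates independently from $Q_\mu$. The first average has mean $1$, and the second has mean at most $\delta$ by \eqref{typ}. Since $\eps M\le J\eps^2b\le b/1000$, Hoeffding's inequality bounds the failure probability of each requirement by
\[
2\exp(-2D\delta^2e^{-6\eps M})\le2\exp(-\delta^2e^{b/2}).
\]
There are at most $2N\,2^M(4J+1)^M=\exp(O(b^3))$ requirements, and $\delta\ge1/(1000b)$. Since $b\ge J$ is large, the union bound is below $1$.
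\end{proof}

Our second tool is the coset code of Ozarow and Wyner \cite{ow}.

\begin{lem}\label{env}
There is a randomised encoding of $b$-bit messages into $8b$ signs such that all the signs together determine the message, while any $2b$ of them are independent and uniform whatever the message.
\end{lem}
\begin{proof}
In a uniformly random $b\times8b$ matrix over $\mathbb F_2$, a given non-trivial combination of rows has weight at most $2b$ with probability at most $e^{-b}$. As $2^be^{-b}<1$, some matrix $\Gamma$ has no such combination. Encode a message $g$ by a uniform solution $s$ of $\Gamma s=g$. The rows of $\Gamma$ together with any $2b$ coordinate vectors are linearly independent, which proves both claims.
\end{proof}

We call $8b$ pool points whose labels encode a message in this way an \emph{envelope}.

\subsection{The System}
\noindent\textbf{Pool}\quad
The pool has three parts of equal and sufficiently large size.
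\begin{itemize}
\item The \emph{core} contains the same even number of copies of every site $x$, all labelled $u(x)$.
\item The \emph{plain} part contains at least $T+N$ points, all labelled $+1$.
\item The \emph{store} contains $T$ \emph{packets} of each type $\mu\in\mathcal M$, and is padded with points labelled $+1$. A packet consists of two envelopes.
\end{itemize}

\smallskip\noindent\textbf{Priors}\quad
Fix the slates of Lemma~\ref{code} for every type. Under the prior $\P$, the vector $u$ is uniform, and the packets are independent given $u$. For a packet of type $\mu$, draw $\theta$ uniformly from $[N]$, and then draw $I\in[D]\cup\{\bot\}$ with
\begin{equation}\label{enc}
\P(I=i\mid u,\theta)=\frac{W_{\mu,u,\theta}(\Phi^i)}{(1+\delta)D},\qquad i\in[D].
\end{equation}
The remaining probability, which lies in $[0,2\delta]$, goes to the failure symbol $\bot$. The first envelope encodes $I$ and the second encodes $\theta$, with independent randomness. If $I\ne\bot$, the packet's slate is $\Phi^I$, and we call its entry $\phi_\theta$ the packet's \emph{signal}.

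The prior $\P'$ is the same, except that $I$ is replaced by $\bot$ before encoding whenever $\Phi^I$ is not $u$-typical. We compute posteriors under $\P$, and bound the regret under $\P'$.

\smallskip\noindent\textbf{Criteria}\quad
Each criterion advises one point. A query advised by no criterion is a \emph{deviation}. A packet is \emph{opened} when it is selected in step 2 below, or when the policy chooses its $(2b+1)$-st point, whichever happens first. Each stage $j=1,\dots,J$ runs as follows.
\begin{enumerate}
\item While some opened packet has an unlabelled point, all criteria advise the first such point.
\item All opened packets can now be decoded. If one has $I=\bot$, halt. Otherwise let $z$ be the sum of their signals, and put
\[
\mu(x)=\begin{cases}u(x)&\text{if a copy of $x$ has been queried,}\\ \tanh(az(x))&\text{otherwise.}\end{cases}
\]
Select the first packet of type $\mu$ that has no queried point. This step takes no rounds.
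\item While the first envelope of the selected packet has an unlabelled point, all criteria advise the first such point. Then decode $I$, and halt if $I=\bot$.
\item For the next $b$ rounds, called the \emph{test}, criterion $n$ advises the $n$-th unlabelled plain point.
\end{enumerate}
The schedule also halts after stage $J$, or as soon as there have been more than $M/100$ deviations. After halting, all criteria advise the first unlabelled plain point. On histories impossible under both priors the system may be defined arbitrarily.

Opening a packet without selection takes $2b+1$ deviations within that packet. So at most $2J$ packets are opened up to halting. In particular $\mu\in\mathcal M$ in step 2, and one of the $T$ packets of that type is still untouched. Steps 1 and 3 use at most $32Jb$ advised queries in total. Tests use at most $Jb$ rounds, and there are at most $Jb$ deviations up to halting. By \eqref{par}, the schedule halts within $T$ rounds.

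\smallskip\noindent\textbf{Base learner}\quad
The \emph{default} classifier predicts $+1$ on the store, on the plain part, and on exactly half of the copies of each site. Let $A$ be its accuracy, which does not depend on $t$. The base learner has three cases.
\begin{itemize}
\item If the last query was a deviation, it changes the default to $-1$ on the plain part. The accuracy is $A-1/3$.
\item If the last query followed criterion $n$ in a test, it changes the default to $\phi_n$ on the core, using the selected packet's slate. The accuracy is $A+\ip{\phi_n,u}/6$.
\item Otherwise it returns the default.
\end{itemize}
The criteria and the base learner are thus fixed functions of the history.

\begin{lem}\label{adm}
Every labelling in the support of $\P'$ is admissible. For such a labelling, every round has non-negative regret and every deviation has regret at least $1/4$.
\end{lem}
\begin{proof}
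Every slate that can be decoded is $u$-typical, so $|\ip{\phi_n,u}|\le9\eps/8$. On any query sequence, $y_t^n=A$ outside tests. Within a test, $y_t^n$ is constant and within $3\eps/16$ of $A$. The variation is therefore at most $3J\eps/8\le V$. An advised query earns $y_t^n$ for some $n$, and a deviation loses at least $1/3-3\eps/16\ge1/4$.
\end{proof}

\subsection{Every Test Has a Clear Winner}
It suffices to bound the expected regret under $\P'$ of a deterministic policy, so fix one.

By Lemma~\ref{env}, the probability of a history that contains at most $2b$ points of a packet does not depend on that packet's contents. Under either prior we may therefore generate the interaction lazily. We draw $u$ first and answer queries to unopened packets with fair coins. When a packet is opened, we draw its contents from their prior law given $u$, and complete its labels from the corresponding conditional law.

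Under $\P$, let $\mathcal G$ be the event that every packet opened up to halting has $I\ne\bot$ and a slate that is both $u$-typical and $z'$-typical. Here $z'$ is the sum of the signals of the packets opened before it.

\begin{lem}\label{gap}
We have $\P(\mathcal G)\ge0.988$. The interactions under $\P$ and $\P'$ can be coupled to have the same $u$ and, on $\mathcal G$, the same history up to halting. On $\mathcal G$, in every test, the value of the selected packet's criterion $\theta$ exceeds all other values by at least $\eps/24$.
\end{lem}
\begin{proof}
Suppose that no packet has failed the conditions so far. When the next is opened, $u$ and $z'$ are already determined and belong to $\mathcal Z$. By Lemma~\ref{code}, it fails with conditional probability at most $6\delta$. The total failure probability is at most $12J\delta=0.012$. For the coupling, use the same lazy draws under both priors until an opened packet has a slate that is not $u$-typical.

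On $\mathcal G$, each signal satisfies $\ip{\phi_\theta,z'}\le\frac98\eps\|z'\|$. If $\|z'\|^2\le4J$, then by \eqref{par}
\[
\|z'+\phi_\theta\|^2\le\|z'\|^2+\tfrac92\eps\sqrt J+1\le\|z'\|^2+2 .
\]
By induction over the at most $2J$ packets, $\|z\|^2\le4J$ at every step 2. Each core query is a deviation, so at most $M/100$ sites have been queried at that point. Hence $\|\mu\|^2\le1/100+4Ja^2\le1/4$. Since the selected slate is $u$-typical, for every $n\ne\theta$,
\[
\ip{\phi_\theta-\phi_n,u}\ge\eps-\eps\ip{\mu,u}-\eps/4\ge\eps/4 .
\]
Dividing by $6$ gives the gap in accuracy.
\end{proof}

\subsection{Old Labels Do Not Identify the Winner}
Call a stage \emph{quiet} if its test is completed, and its steps 3 and 4 together contain at most $m$ deviations and open no further packet. If stage $j$ is quiet, let $X_j$ be the fraction of its test rounds in which the policy follows criterion $\theta$. Otherwise let $X_j=0$.

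\begin{lem}\label{hide}
Under $\P$, we have $\E X_j\le N^{-1/4}\le0.85$.
\end{lem}
\begin{proof}
Condition on a history $h$ at which stage $j$ selects a packet, of type $\mu$. We first compute the likelihood of $h$ as a function of $u$. Core queries fix the signs of their sites. Unopened packets contribute constant factors. Every previously opened packet has been read completely and has $I\ne\bot$. By \eqref{enc}, whatever its type, it contributes a constant times
\[
\prod_x\big(1+\eps u(x)\phi_\theta(x)\big)\ \propto\ \exp\Big(a\sum_xu(x)\phi_\theta(x)\Big).
\]
So given $h$, the signs $u(x)$ are independent with means exactly $\mu(x)$.

For the newly selected packet and $i\in[D]$, write $\Phi^i=(\phi_1,\dots,\phi_N)$. Then
\[
\P(\theta=n,\,I=i,\,u\mid h)=\frac1{N(1+\delta)D}\prod_x\left[\frac{1+u(x)\mu(x)}2\cdot\frac{1+\eps u(x)\phi_n(x)}{1+\eps\mu(x)\phi_n(x)}\right].
\]
Each bracket sums to $1$ over $u(x)=\pm1$. Condition also on $I=i$, since $X_j=0$ when $I=\bot$. Then $\theta$ is uniform, and the signs are independent given $\theta$. The likelihood ratio of one sign, relative to a sign of mean $\mu(x)$, has second moment
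\begin{equation}\label{chi}
1+\frac{\eps^2(1-\mu(x)^2)}{(1+\eps\mu(x)\phi_\theta(x))^2}\le1+2\eps^2
\end{equation}
under the latter law.

Stop the interaction when the test ends, when the schedule halts, or just before a query that would violate quietness. Then $X_j$ is a function of $\theta$ and the stopped transcript. This transcript reveals at most $m$ new sites. Its other labels carry no information about $(u,\theta)$: those of the first envelope depend only on $i$ and independent randomness, those of unopened packets are fair coins, and so are the at most $m\le2b$ labels read from the second envelope.

Let $\P_0$ be the law of $\theta$ and the stopped transcript when the signs instead have means $\mu(x)$, independently of each other and of $\theta$. Under $\P_0$ the transcript is independent of $\theta$, so $\E_0X_j^2\le\E_0X_j\le1/N$. The likelihood ratio $\Lambda$ of the true law to $\P_0$ has one factor for each newly revealed site. Applying \eqref{chi} successively gives $\E_0\Lambda^2\le(1+2\eps^2)^m\le\sqrt N$. By Cauchy--Schwarz, the conditional mean of $X_j$ is $\E_0\Lambda X_j\le N^{-1/4}$.
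\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Use the coupling of Lemma~\ref{gap}. Let $R$ be the regret in the run under $\P'$, and let $\bar X=J^{-1}\sum_jX_j$ in the run under $\P$. Suppose that $\mathcal G$ holds.

If there are more than $M/100$ deviations up to halting, then $R\ge M/400$ by Lemma~\ref{adm}. Otherwise all $J$ tests are completed. At most $J/100$ stages contain more than $m$ deviations, and at most $M/(200b)\le J/200$ packets are opened without selection. So at least $0.98J$ stages are quiet. By Lemmas~\ref{adm} and~\ref{gap}, a quiet stage has regret at least $(1-X_j)b\eps/24\ge(1-X_j)m/24$. Hence $R\ge\frac M{24}(0.98-\bar X)$.

Since $R\ge0$ always, in all cases $R\ge\frac M{400}\one_{\mathcal G}(0.98-\bar X)$. Lemmas~\ref{gap} and~\ref{hide} now give
\[
\E R\ge\frac M{400}(0.98\cdot0.988-0.85)\ge\frac M{4000}=\Omega(\eps T).
\]
The prior $\P'$ is supported on admissible labellings, which proves the theorem.
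\end{proof}

\subsection{The Bandit Term}
It remains to embed the construction of \cite{besbes} in a pool. The only new issue is that the policy may query points intended for later rounds.

\begin{prop}\label{bandit}
We have $R^*(T,N,V)=\Omega(\eps_3T)$, even if the rewards are observed.
\end{prop}
\begin{proof}
Put $\Delta=\lfloor N/\eps_3^2\rfloor=\lfloor\eps_3T/V\rfloor$ and $J=\lfloor T/\Delta\rfloor$. Then $J\Delta\ge T/2$ and $J\le2V/\eps_3$. Divide the first $J\Delta$ rounds into $J$ batches, and let the system behave in later rounds as it does in batch $J$. Choose a rational $\gamma\in[\eps_3/200,\eps_3/100]$, and draw $\theta_1,\dots,\theta_J$ independently and uniformly from $[N]$.

For every pair $(j,n)$ the pool contains $T$ \emph{bags}, of a suitable common size $S\ge8T$. In each, exactly a fraction $\frac12+\gamma\one[n=\theta_j]$ of the labels is positive, at independently chosen uniform positions. The bags form half of the pool, and the other half is labelled $+1$. In batch $j$, criterion $n$ is uniform on the first untouched bag of $(j,n)$. The base learner predicts $+1$ on all bags. On the other half it predicts $+1$ if the last query was a positive point of an advised bag, and $-1$ otherwise.

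The reward is a known function of the history. In batch $j$, $y_t^n$ equals a fixed constant plus $\frac\gamma2\one[n=\theta_j]$, so the variation is at most $J\gamma/2\le V$. Given $\theta_1,\dots,\theta_J$ and the history, every round has non-negative expected regret. In batch $j$ this is at least $\gamma/2$ unless the query lies in a bag of $(j,\theta_j)$. Let $Y_j$ be the fraction of rounds of batch $j$ in which it does.

Let $U_j$ count all queries to bags of batch $j$ in the first $J\Delta$ rounds. At most $J/10$ batches have $U_j>10\Delta$. Fix $j$, and stop after round $J\Delta$ or just before this count exceeds $10\Delta$. Compare with the null law in which all bags of batch $j$ are balanced. Under the null, the transcript is independent of $\theta_j$, so $Y_j\one[U_j\le10\Delta]$ has mean at most $1/N\le1/2$.

For a query to a bag of $(j,\theta_j)$, the two conditional probabilities of a positive label lie in $[3/8,3/5]$ and differ by at most $8\gamma/7$. Their Kullback--Leibler divergence is at most $6\gamma^2$. Other queries contribute nothing. The divergence from the null to the true law of $\theta_j$ and the stopped transcript is thus at most $60\Delta\gamma^2/N\le0.006$. By Pinsker's inequality their total variation distance is below $0.1$. Hence $J^{-1}\sum_j\E Y_j\le0.5+0.1+0.1$, and the expected regret is at least $0.15\,\gamma J\Delta=\Omega(\eps_3T)$.
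\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
If $\min\{\eps_4,\eps_5\}\le\eps_0$, take the larger of the bounds in Theorem~\ref{lower} and Proposition~\ref{bandit}. Otherwise $\eps_3^3\ge\eps_5^5>\eps_0^5$, and Proposition~\ref{bandit} already gives $\Omega(T)$.
\end{proof}

\subsection{Discussion of the Assumptions}
\noindent\textbf{The base learner}\quad
The hard system is artificial. Its pool has superpolynomial size, and its base learner and criteria depend on the order of the queries. It rules out guarantees that, like the REXP4 bound, assume only a variation budget. It does not apply to a linear SVM in fixed dimension. Indeed, suppose that all classifiers lie in a class of VC dimension $d$. Make $\lceil d^{1/3}T^{2/3}\rceil$ initial probes and use accuracy on them as the surrogate. Uniform convergence, $\E|\omega_t^n|\le2$ and Lemma~\ref{master} then give regret $O(\eps_3T+d^{1/3}T^{2/3})$.

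\smallskip\noindent\textbf{Shared labels}\quad
As in DEAL, every queried label is passed to the base learner and the criteria. The lower bound uses this to match each slate to the policy's posterior. We have not determined the minimax regret when the ensemble may withhold validation labels.

\section{Conclusion}
We determined, up to a constant factor, the minimax dynamic regret of ensemble active learning with arbitrary history-dependent base learners when accuracy must be inferred from the queried labels. For a fixed ensemble, self-evaluation raises the regret from $V^{1/3}T^{2/3}$ to $V^{1/4}T^{3/4}$ when the budget is small. Its cost stops growing at $T^{4/5}$ because all rewards derive from one fixed labelling. The bandit rate is recovered only when $V$ reaches order $T^{2/5}$.

\begin{thebibliography}{99}
\bibitem{baram} Y. Baram, R. El-Yaniv and K. Luz, ``Online choice of active learning algorithms,'' \emph{JMLR}, 2004.
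\bibitem{hsu} W.-N. Hsu and H.-T. Lin, ``Active learning by learning,'' \emph{AAAI}, 2015.
\bibitem{chu} H.-M. Chu and H.-T. Lin, ``Can active learning experience be transferred?'' \emph{ICDM}, 2016.
\bibitem{pang} K. Pang, M. Dong, Y. Wu and T. M. Hospedales, ``Dynamic ensemble active learning: A non-stationary bandit with expert advice,'' \emph{ICPR}, 2018. arXiv:1810.07778.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, 2002.
\bibitem{chase} Z. Chase, S. Ito and I. Mehalel, ``A tight lower bound for non-stochastic multi-armed bandits with expert advice,'' arXiv:2511.00257, 2025.
\bibitem{besbes} O. Besbes, Y. Gur and A. Zeevi, ``Stochastic multi-armed-bandit problem with non-stationary rewards,'' \emph{NIPS}, 2014.
\bibitem{zimmert} J. Zimmert and Y. Seldin, ``An optimal algorithm for adversarial bandits with arbitrary delays,'' \emph{AISTATS}, 2020.
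\bibitem{cls} N. Cesa-Bianchi, G. Lugosi and G. Stoltz, ``Minimizing regret with label efficient prediction,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{li} S. Li and J. Li, ``Constrained feedback learning for non-stationary multi-armed bandits,'' arXiv:2509.15073, 2025.
\bibitem{baykal} C. Baykal, L. Liebenwein, D. Feldman and D. Rus, ``Low-regret active learning,'' arXiv:2104.02822, 2021.
\bibitem{balcan} M.-F. Balcan, S. Hanneke and J. W. Vaughan, ``The true sample complexity of active learning,'' \emph{Machine Learning}, 2010.
\bibitem{farquhar} S. Farquhar, Y. Gal and T. Rainforth, ``On statistical bias in active learning: How and when to fix it,'' \emph{ICLR}, 2021.
\bibitem{blum} A. Blum, A. Kalai and J. Langford, ``Beating the hold-out: Bounds for $K$-fold and progressive cross-validation,'' \emph{COLT}, 1999.
\bibitem{hu} M. Hardt and J. Ullman, ``Preventing false discovery in interactive data analysis is hard,'' \emph{FOCS}, 2014.
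\bibitem{su} T. Steinke and J. Ullman, ``Interactive fingerprinting codes and the hardness of preventing false discovery,'' \emph{COLT}, 2015.
\bibitem{nst} K. Nissim, U. Stemmer and E. Tsfadia, ``Adaptive data analysis in a balanced adversarial model,'' \emph{NeurIPS}, 2023.
\bibitem{elder} S. Elder, ``Challenges in Bayesian adaptive data analysis,'' arXiv:1604.02492, 2016.
\bibitem{hr} M. Hardt and G. N. Rothblum, ``A multiplicative weights mechanism for privacy-preserving data analysis,'' \emph{FOCS}, 2010.
\bibitem{abe} N. Abe and P. M. Long, ``Associative reinforcement learning using linear probabilistic concepts,'' \emph{ICML}, 1999.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, 1975.
\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, 2013.
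\bibitem{ow} L. H. Ozarow and A. D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, 1984.
\end{thebibliography}

\end{document}
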